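\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\Esc}{\mathcal{E}}
\newcommand{\Csc}{\mathcal{C}}

\begin{document}

\begin{center}
{\large\bf Semiparametric Joint Modeling to Separate the Effect of a Longitudinal Surrogate from Unmeasured Frailty in a Single Randomized Trial}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A longitudinal marker such as glomerular filtration rate (GFR) may predict a terminal event because its current value drives the event, or only because frail patients have poor trajectories. Available joint models exclude one of these explanations or separate them through parametric random effects. We show that randomization can separate them. In our model, damage accumulates at a rate that is log-linear in the current marker until it reaches a latent threshold, whose dependence on the trajectory is unspecified. Treatment has unspecified time-varying effects, common to all patients, on the marker and directly on the damage rate. Suppose that trajectories are smooth with varying initial slopes, that they are measured at random times with independent symmetric errors, and that regularity conditions hold. We prove that the marker effect is identified if and only if the survival curves of the two arms differ. If they differ, the marker effect is nonzero and slopes are unbounded in the harmful direction, then the direct effect and the treatment effect on the trajectory are also identified throughout follow-up. For bounded trajectories observed without error, complete follow-up, a beneficial treatment and two baseline strata that progress at different rates, we construct confidence sets that are valid in finite samples. They shrink at the root-$n$ rate for the marker effect and the treatment effect on the trajectory when one baseline hazard is log-polynomial or the marker effect is zero. Otherwise we obtain a slower polynomial rate for the marker effect.

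\vspace{10pt}
\noindent{\it Keywords}: clinical trial; frailty; identification; joint modeling; longitudinal outcome; mediation; surrogate; terminal event
\end{abstract}

\section{Introduction}

Trials in chronic kidney disease (CKD) increasingly judge a treatment by its effect on the trajectory of glomerular filtration rate (GFR), without waiting for kidney failure or death. This practice raises two questions. The first is how to estimate the effect on GFR when the terminal event stops its measurement. The second is whether, and by how much, a better GFR postpones that event. The second question is usually addressed by pooling many trials (Inker et al., 2023). Within a single trial, adjusting for the marker as proposed by Prentice (1989) can mislead, because the marker and the event may have unmeasured common causes (Frangakis \& Rubin, 2002; Joffe \& Greene, 2009).

The joint models used for the first question typically settle the second by assumption. Current value models (Wulfsohn \& Tsiatis, 1997) attribute the whole association to the current marker. Shared parameter models (Vonesh et al., 2006, 2019) attribute it to time-constant random effects. Wang et al.\ (2024) recently removed the parametric assumptions from the latter approach, leaving the trajectory and its association with the event unspecified. Their estimator compares patients who have reached the same quantile of their respective survival distributions, a form of artificial censoring (Robins \& Tsiatis, 1991; Lin et al., 1996). It relies on treatment changing the event times of all patients by the same transformation of time. As we will see, this fails when the current marker affects the hazard, which is the usual reason for regarding it as a surrogate.

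Some methods do allow both explanations. Liu et al.\ (2018) and Zheng \& Liu (2022) put a current value term and shared random effects in the same hazard; see also Le Co\"ent et al.\ (2025). They specify the trajectories, the random effects distribution and the form of the confounding, and Niu et al.\ (2026) report that estimates of this type are sensitive to that distribution. Ten Have et al.\ (2007) avoid such assumptions, but need baseline covariates that modify the treatment effect on the mediator. In duration analysis, Abbring \& van den Berg (2003) handle an endogenous binary process by giving it its own mixed proportional hazards model, and Bijwaard \& Ridder (2005) use an instrument with no direct effect. The identification argument closest to ours is that of Elbers \& Ridder (1982), which could be applied within each trajectory if the trajectory were known at entry and the treatment hazard ratio were constant. Neither holds for GFR.

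In this paper, we use the failure of the common time transformation as a source of information. If the current marker matters, the time that a patient gains from treatment depends on how fast the marker is deteriorating, and frailty cancels from this relationship. For smooth trajectories measured with independent errors at random times, we prove that the marker effect is identified exactly when treatment changes the survival curve (Theorem 1). No model for the trajectories or the confounding is needed, and the direct effect may vary freely over time. When the marker effect is nonzero and arbitrarily fast progressors exist, the direct effect and the effect on the trajectory are identified as well. For fully observed trajectories and a beneficial treatment, we give confidence sets with finite sample validity, and root-$n$ rates when one baseline hazard is log-polynomial or the marker effect is zero (Theorem 2). When the arms differ in their initial hazards, we also identify a nonlinear, arm-specific marker effect over the range of baseline values (Theorem 3).

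\section{Semiparametric Joint Modeling with a Marker Effect on the Terminal Event}

\subsection{Notation and Model}

Let $A$ be the randomized treatment indicator, with $\pi=P(A=1)\in(0,1)$, and let $\tau$ be the end of the study. Let $W(t)$ be the error-free trajectory that a patient would follow under control. The longitudinal outcome is
\begin{equation}
Y(t)=M(t)+e(t),\qquad M(t)=W(t)+A\,g(t), \label{marker}
\end{equation}
where $e(t)$ is measurement error and $g$ is an unknown function. The treatment effect on the slope over $[0,t]$ is $\{g(t)-g(0)\}/t$. The terminal event occurs when accumulated damage reaches a latent threshold $U>0$:
\begin{equation}
D=\inf\Big\{t\le\tau:\int_0^t\lambda_A(s)e^{\gamma M(s)}ds\ge U\Big\},\qquad (W,U)\perp A, \label{event}
\end{equation}
with $D=\infty$ if the threshold is not reached. Here $\lambda_0$ and $\lambda_1$ are unknown positive functions, scaled so that $\lambda_1(0)=1$. The joint distribution of $U$ and the entire path $W$ is unspecified. In particular, $U$ may depend on parts of the path that lie after the event. This is a structural failure time model in the sense of Robins \& Tsiatis (1991), with a direct effect of assignment.

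For a familiar special case, let $U$ be a standard exponential variable, independent of $(\xi,W)$, divided by a frailty $\xi$. The hazard given $(\xi,W,A)$ is then
\begin{equation}
\xi\,\lambda_0(t)\exp\{\eta(t)A+\gamma M(t)\},\qquad \eta(t)=\log\{\lambda_1(t)/\lambda_0(t)\}, \label{hazard}
\end{equation}
where $\xi$ and $W$ may be dependent in any way. We use the language of hazards for the general model too. The individual log hazard ratio of treatment is
\begin{equation}
\kappa(t)=\eta(t)+\gamma g(t), \label{total}
\end{equation}
the sum of a direct effect and an effect through the marker.

Let $C$ be an independent censoring time and $T=D\wedge C\wedge\tau$. For each of $n$ patients we observe $A$, $T$, $I(D=T)$, and the times and values of the measurements made before $T$. A dot denotes a derivative, and $B(m)=\dot m(0)$ is the initial slope of a path $m$.

\medskip\noindent{\bf Remark 1.} The structure assumed by Wang et al.\ (2024) is obtained with $\gamma=0$ and constant $\eta$, their baseline covariate terms being absorbed into $W$ and $U$. Shared parameter models are (\ref{hazard}) with $\gamma=0$, and current value models are (\ref{hazard}) with constant $\xi$. Taking $\log\xi$ linear in normal random effects of $W$ gives a model of the type studied by Liu et al.\ (2018).

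\medskip\noindent{\bf Remark 2.} The terms in (\ref{total}) are causal if (\ref{event}) also describes the event time under interventions on treatment and on the marker path. Then $\gamma g(t)/\kappa(t)$ is the proportion of the log hazard ratio that is mediated, and $\eta\equiv0$ is an individual-level version of the Prentice criterion. Confounding is unrestricted provided that it acts through the time-constant threshold.

\subsection{Identification}

Write $\lambda=\lambda_1$ and $\ell=\lambda_0e^{-\gamma g}=\lambda e^{-\kappa}$. For a patient whose trajectory under treatment is $m$, define the matching time $Q=Q(t;m)$ by
\begin{equation}
\int_0^{Q}\lambda(s)e^{\gamma m(s)}ds=\int_0^t\ell(s)e^{\gamma m(s)}ds, \label{match}
\end{equation}
with $Q=\tau$ if there is no solution in $[0,\tau]$. The right side is the damage that this patient would have accumulated by time $t$ under control. Let $D^{(a)}$ be the event time under treatment $a$. Whenever $Q<\tau$,
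\begin{equation}
D^{(0)}>t\quad\text{if and only if}\quad D^{(1)}>Q(t;W+g). \label{key}
\end{equation}
The threshold does not appear in (\ref{match}). Moreover, if $Q\ge t$, the event on the right of (\ref{key}) can be decided from a treated patient's history up to the terminal event.

Let $q(t)=Q(t;0)$ be the matching time for a flat trajectory. If $\gamma=0$, then $Q=q$ for all patients, and (\ref{key}) reduces to quantile matching. In general, for a treatment that is initially beneficial, we show in the Appendix that as $t\to0$,
\begin{equation}
Q(t;m)=q(t)-\gamma\{B(m)+O(t)\}V(t),\qquad V(t)=\int_0^t\{q(r)-r\}dr+\frac{\{q(t)-t\}^2}{2}. \label{expand}
\end{equation}
Thus $\gamma$ measures how the time gained varies with the rate of progression. For example, take constant $\lambda$ and $\ell$, a hazard ratio of 0.8, linear trajectories and $\gamma=-0.1$ per unit of GFR. Among patients who would fail at three years under control, those with treated slopes of $0$, $-5$ and $-10$ units per year gain 9.0, 4.3 and 2.6 months. With $\gamma=0$ they all gain 9.0 months, however strongly the slope is associated with frailty.

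The regularity conditions are stated in the Appendix. Briefly, (C1) requires Lipschitz baseline hazards, with $\kappa$ identically zero or having finitely many zeros. Condition (C2) requires that initial slopes vary and that each slope drifts from its initial value by at most a constant times $t$. Condition (C3) gives $U$ full support, and (C4) specifies Poisson visits and independent symmetric errors. A quantity is identified if it has the same value in any two specifications that satisfy these conditions and give the same distribution of the observed data.

\medskip\noindent{\bf Theorem 1.} {\it Assume model (\ref{marker})--(\ref{event}) and conditions (C1)--(C4).
\begin{enumerate}
\item[(a)] If the survival curves of the two arms coincide on $[0,\tau)$, then $g$ is identified, but every real value of $\gamma$ is compatible with the distribution of the observed data.
\item[(b)] If the survival curves differ, then $\gamma$ is identified.
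\item[(c)] If the survival curves differ, $\gamma\ne0$, and the support of $\gamma B(W)$ is unbounded above, then $g$, $\lambda_0$ and $\lambda_1$ are identified on $[0,\tau]$. Hence so are the direct effect $\eta(t)$ and the mediated effect $\gamma g(t)$.
\end{enumerate}}

\noindent{\bf Remark 3.} The construction in the proof of (a) also shows that the data from either arm alone are compatible with every $\gamma$. Identification therefore comes from the randomized comparison. The support condition in (c) holds for normal random slopes. In the remaining case $\gamma=0$, the mediated effect is zero, and (\ref{key}) identifies $q(t)$ and $g(t)$ whenever $P(D>t\mid A=0)>P(D>\tau\mid A=1)$.

\subsection{Estimation}

For estimation, we assume that $M$ is observed on $[0,D\wedge\tau]$, that censoring occurs only at $\tau$, and that $\kappa\le0$ on $[0,\tau_0]$. The horizon $\tau_0$ must be early enough for the true matching times to fall before $\tau$. Let $X\in\{1,\ldots,J\}$ be a baseline stratum that predicts the rate of progression, such as a category of albuminuria. It may also be related to frailty in any way.

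For a fixed constant $K$, let $\Theta$ be the set of candidates $\vartheta=(\gamma,\lambda,\ell,g)$ with the following properties: $|\gamma|\le K$; $\lambda(0)=1$ and $\log\lambda$ is $K$-Lipschitz on $[0,\tau]$; and, on $[0,\tau_0]$, the functions $\ell$ and $g$ are $K$-Lipschitz with $\lambda\le\ell\le K$ and $|g|\le K$. Let $\Theta_p$ be the subset in which $\log\lambda$ is a polynomial of degree at most $p$. The functions $\eta$ and $g$ remain nonparametric in $\Theta_p$. Each candidate determines cumulative baseline hazards $\Lambda_1(t)=\int_0^t\lambda$ and $\Lambda_0(t)=\int_0^t\ell e^{\gamma g}$, which coincide exactly when there is no direct effect.

Given a candidate, we convert each patient's data to the control time scale:
\begin{align*}
R_i(t)&=A_iI\{D_i>Q(t;M_i)\}+(1-A_i)I(D_i>t),\\
\bZ_i(t)&=R_i(t)\big(I(X_i=1),\ldots,I(X_i=J),\,M_i(t)-A_ig(t)\big)^{\sf T}.
\end{align*}
These quantities are observable because $Q\ge t$. At the true parameter they are independent of $A_i$, by (\ref{key}). This suggests the criterion
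\begin{equation}
S_n(\vartheta)=\sup_{t\le\tau_0}\Big\|n^{-1}\sum_{i=1}^n(A_i-\bar A)\bZ_i(t)\Big\|, \label{criterion}
\end{equation}
where $\bar A$ is the proportion treated and $\|\cdot\|$ is the maximum norm. Let $\widehat\vartheta$ be any candidate that comes within $n^{-1/2}$ of the infimum of $S_n$. No derivative of the marker is needed to compute $S_n$.

Theorem 1(a) warns that identification is weak when the treatment effect is small. We therefore invert a randomization test, as Imbens \& Rosenbaum (2005) do for weak instruments. Hold the $\bZ_i$ fixed, redraw the factors $A_i-\bar A$ in (\ref{criterion}) from independent Bernoulli$(\pi)$ assignments, and let $c_n(\vartheta)$ be the $1-\alpha$ quantile of the resulting statistic. The confidence set is
$$\Csc_n=\{\vartheta:S_n(\vartheta)\le c_n(\vartheta)\}.$$
Its images give simultaneous confidence sets for $\gamma$, $g$, $\gamma g$, $\Lambda_0$ and $\Lambda_1$.

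\subsection{Asymptotic Properties}

Condition (C5) formalizes the sampling assumptions above. Condition (C6) bounds the trajectories and the event density, and requires two strata whose earliest failures have different mean slopes. It also requires $\kappa(t)\sim-ct^k$ as $t\to0$, for some $c>0$ and $k\ge0$. An immediate benefit has $k=0$, and a benefit that arises only through a change in slope has $k=1$.

\medskip\noindent{\bf Theorem 2.} {\it Assume (C1)--(C3) and (C5). Let the candidates range over $\Theta$ or $\Theta_p$, and suppose that this set contains the true value $\vartheta$.
\begin{enumerate}
\item[(a)] For every $n$, $P(\vartheta\in\Csc_n)\ge1-\alpha$.
\end{enumerate}
If (C6) also holds, then the following bounds hold uniformly over $\tilde\vartheta\in\Csc_n\cup\{\widehat\vartheta\}$.
\begin{enumerate}
\item[(b)] $|\tilde\gamma-\gamma|=O_p(n^{-1/(2k+6)})$.
\item[(c)] If $\gamma=0$ or the candidates range over $\Theta_p$, then
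$$|\tilde\gamma-\gamma|+\sup_{t\le\tau_0}|\tilde g(t)-g(t)|=O_p(n^{-1/2}).$$
If they range over $\Theta_p$ and $\gamma\ne0$, then also $\sup_{t\le\tau_0}|\tilde\Lambda_a(t)-\Lambda_a(t)|=O_p(n^{-1/2})$ for $a=0,1$.
\end{enumerate}}

The proofs are in the Appendix. Although (\ref{expand}) is an expansion at zero, the proof of (c) uses it on a time interval that does not shrink with $n$. This is why the parametric rate is attained.

\section{Semiparametric Joint Modeling with a Nonlinear Marker Effect}

One might suspect that Theorem 1(b) depends on the log-linear form of (\ref{event}), or on the absence of an interaction between treatment and the marker. When treatment has an immediate effect, neither is needed. Replace the rate in (\ref{event}) by
\begin{equation}
\lambda_A(s)\exp[\psi_A\{M(s)\}], \label{nonlinear}
\end{equation}
where $\psi_0$, $\psi_1$ and the positive functions $\lambda_0$, $\lambda_1$ are unknown and continuously differentiable. The initial hazard ratio of control to treatment, for a patient with $W(0)=y$, is
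$$\rho(y)=\frac{\lambda_0(0)}{\lambda_1(0)}\exp[\psi_0(y)-\psi_1\{y+g(0)\}].$$

\noindent{\bf Theorem 3.} {\it Assume model (\ref{nonlinear}) with (\ref{marker}) and (C2)--(C4). Suppose that the support of $(W(0),B(W))$ contains a product $\mathcal Y\times\mathcal B$ of nonempty open intervals, and that $\rho(y)\ne1$ for $y\in\mathcal Y$. Then $\psi_0$ on $\mathcal Y$ and $\psi_1$ on $\mathcal Y+g(0)$ are identified up to additive constants.}

\medskip
Thus the individual hazard ratio between any two marker values in the baseline range is identified separately in each arm.

\section{Discussion}

We have studied a joint model that contains both the shared parameter and the current value explanations of the association between a marker and a terminal event. Under the stated conditions, a trial in which treatment changes survival distinguishes the two without a model for the random effects. The matching identity that does so also recovers the treatment effect on the trajectory. In this way the approach of Wang et al.\ (2024) extends to markers that act on the terminal event, and its assumption that they do not becomes a testable hypothesis.

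The results rest on substantive assumptions. Treatment shifts all trajectories by the same function, and its direct effect is common to all patients, apart from the dependence on the current marker allowed in Theorem 3. A direct effect that varies with the rate of progression could be mistaken for a marker effect. So could a confounder whose influence on the hazard changes over time along with the marker. In addition, the method needs a trial with an effect on the clinical outcome, and says nothing about the direct effect of a different treatment.

There is also a gap between our identification and estimation results. Theorems 1 and 3 allow noisy measurements at random times and independent censoring, but do not cover a fixed visit schedule. Theorem 2 requires observed trajectories and complete follow-up. We have not obtained rates for sparse noisy measurements, and we do not claim that the rate in Theorem 2(b) is optimal. Finally, $\gamma$ is learned from variation in a treatment effect, so precise inference is likely to require large trials. We have not studied the procedure numerically, and its computation and efficiency need further work.

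\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item {\sc Abbring, J. H. \& van den Berg, G. J.} (2003). The nonparametric identification of treatment effects in duration models. {\it Econometrica} {\bf 71}, 1491--1517.
\item {\sc Bijwaard, G. E. \& Ridder, G.} (2005). Correcting for selective compliance in a re-employment bonus experiment. {\it Journal of Econometrics} {\bf 125}, 77--111.
\item {\sc Elbers, C. \& Ridder, G.} (1982). True and spurious duration dependence: the identifiability of the proportional hazard model. {\it Review of Economic Studies} {\bf 49}, 403--409.
\item {\sc Frangakis, C. E. \& Rubin, D. B.} (2002). Principal stratification in causal inference. {\it Biometrics} {\bf 58}, 21--29.
\item {\sc Imbens, G. W. \& Rosenbaum, P. R.} (2005). Robust, accurate confidence intervals with a weak instrument: quarter of birth and education. {\it Journal of the Royal Statistical Society A} {\bf 168}, 109--126.
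\item {\sc Inker, L. A., Collier, W., Greene, T. et al.} (2023). A meta-analysis of GFR slope as a surrogate endpoint for kidney failure. {\it Nature Medicine} {\bf 29}, 1867--1876.
\item {\sc Joffe, M. M. \& Greene, T.} (2009). Related causal frameworks for surrogate outcomes. {\it Biometrics} {\bf 65}, 530--538.
\item {\sc Le Co\"ent, Q., Legrand, C., Dignam, J. J. \& Rondeau, V.} (2025). Validation of a longitudinal marker as a surrogate using mediation analysis and joint modeling: evolution of the PSA as a surrogate of the disease-free survival. {\it Biometrical Journal}.
\item {\sc Lin, D. Y., Robins, J. M. \& Wei, L. J.} (1996). Comparing two failure time distributions in the presence of dependent censoring. {\it Biometrika} {\bf 83}, 381--393.
\item {\sc Liu, L., Zheng, C. \& Kang, J.} (2018). Exploring causality mechanism in the joint analysis of longitudinal and survival data. {\it Statistics in Medicine} {\bf 37}, 3733--3744.
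\item {\sc Niu, F., Zheng, C. \& Liu, L.} (2026). Joint model for mediation analysis with causally related longitudinal and recurrent event mediators for survival outcome. arXiv:2607.23894.
\item {\sc Prentice, R. L.} (1989). Surrogate endpoints in clinical trials: definition and operational criteria. {\it Statistics in Medicine} {\bf 8}, 431--440.
\item {\sc Robins, J. M. \& Tsiatis, A. A.} (1991). Correcting for non-compliance in randomized trials using rank preserving structural failure time models. {\it Communications in Statistics, Theory and Methods} {\bf 20}, 2609--2631.
\item {\sc Ten Have, T. R., Joffe, M. M., Lynch, K. G. et al.} (2007). Causal mediation analyses with rank preserving models. {\it Biometrics} {\bf 63}, 926--934.
\item {\sc van der Vaart, A. W. \& Wellner, J. A.} (1996). {\it Weak Convergence and Empirical Processes}. New York: Springer.
\item {\sc Vonesh, E. F., Greene, T. \& Schluchter, M. D.} (2006). Shared parameter models for the joint analysis of longitudinal data and event times. {\it Statistics in Medicine} {\bf 25}, 143--163.
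\item {\sc Vonesh, E., Tighiouart, H., Ying, J. et al.} (2019). Mixed-effects models for slope-based endpoints in clinical trials of chronic kidney disease. {\it Statistics in Medicine} {\bf 38}, 4218--4239.
\item {\sc Wang, X., Zhou, J., Parast, L. \& Greene, T.} (2024). Semiparametric joint modeling to estimate the treatment effect on a longitudinal surrogate with application to chronic kidney disease trials. arXiv:2412.14124.
\item {\sc Wulfsohn, M. S. \& Tsiatis, A. A.} (1997). A joint model for survival and longitudinal data measured with error. {\it Biometrics} {\bf 53}, 330--339.
\item {\sc Zheng, C. \& Liu, L.} (2022). Quantifying direct and indirect effect for longitudinal mediator and survival outcome using joint modeling approach. {\it Biometrics} {\bf 78}, 1233--1243.
\end{list}}

\clearpage
\section*{Appendix}

Call a path $m$ on $[0,\tau]$ {\it admissible} if it is absolutely continuous and $|\dot m(t)-B(m)|\le Kt$ for almost every $t$. The constant $K$ need not be known for Theorems 1 and 3. We use the following regularity conditions.
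\begin{enumerate}
\item[(C1)] $\lambda_0$ and $\lambda_1$ are positive and Lipschitz on $[0,\tau]$, and $\kappa$ is identically zero or has finitely many zeros.
\item[(C2)] $W$ and $W+g$ are almost surely admissible, and $B(W)$ is not almost surely constant.
\item[(C3)] Given $W$, the threshold $U$ falls in every open subinterval of $(0,\infty)$ with positive probability.
\item[(C4)] Given $A$, the censoring time, the visit process, the errors and $(W,U)$ are mutually independent, and $P(C\ge\tau\mid A)>0$. Visits follow a Poisson process with positive integrable intensity. The errors are independent and identically distributed, with an unknown symmetric distribution whose characteristic function has no zeros.
\item[(C5)] Patients are independent and identically distributed, $(W,U,X)\perp A$, and $\pi$ is known. Censoring occurs only at $\tau$, $M$ is observed on $[0,D\wedge\tau]$, and $Q(\tau_0;W+g)\le\tau-1/K$ almost surely.
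\item[(C6)] $W(0)$ and $B(W)$ are bounded. Given $(W,X)$, the time $D^{(1)}$ has a density $f$ on $[0,\tau]$ that is continuous at $0$ and lies in $[1/K,K]$. Strata 1 and 2 have positive probability and $\bar B_1\ne\bar B_2$, where
$$\bar B_j=E\{B(W)f(0)\mid X=j\}/E\{f(0)\mid X=j\}.$$
Finally, $\kappa(t)/t^k$ has a finite negative limit as $t\to0$, for some $k\ge0$.
\end{enumerate}
A tilde marks a second specification or candidate. When two specifications are compared, $K$ is taken large enough for both. The model is unchanged by relabeling the arms, which replaces $(W,g,\kappa)$ by $(W+g,-g,-\kappa)$ and exchanges $\lambda_0$ and $\lambda_1$, up to a common scale factor. By the {\it stopped path} we mean $D\wedge\tau$ together with $M$ on $[0,D\wedge\tau]$.

\bigskip\noindent{\bf Lemma 1.} {\it Under (C2)--(C4), the distribution of the observed data determines the distribution of the stopped path in each arm.}

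\medskip\noindent{\bf Proof.} Work within one arm and fix $s<\tau$. Since censoring is independent and $P(T>s)>0$, the probability $P(D>s)$ is determined. Given $T>s$, and given that the visits in $[0,s]$ are at $t_1<\cdots<t_r$, the measurements have characteristic function
$$E\Big[\exp\Big\{i\sum_ju_jM(t_j)\Big\}\,\Big|\,D>s\Big]\prod_j\varphi(u_j),$$
where $\varphi$ is that of the error. For every $r$, this expression is determined for almost all visit times, and hence for all by continuity of $M$. Taking $r=2$, $u_2=-u_1$ and $t_2\to t_1$ gives $\varphi^2$. This gives $\varphi$, which is real, continuous and nonzero, and thus positive. Division gives the finite-dimensional distributions of $M$ on $[0,s]$ given $D>s$. The events $\{D>s,\ (M(t_1),\ldots,M(t_r))\in H\}$, with $t_j\le s<\tau$ and $H$ Borel, are closed under intersection and generate the $\sigma$-field of the stopped path. \hfill$\square$

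\bigskip\noindent{\bf Lemma 2.} {\it Consider two specifications that satisfy (C2)--(C4) and give the same observed distribution, and fix $t\in(0,\tau)$. Let $\Esc$ be the set of admissible paths with $(m(0),B(m))$ in a given Borel set, and let $P(W+g\in\Esc)>0$. Suppose that $t\le Q(t;m)<\tau$ and $\tilde Q(t;m)<\tau$ on $\Esc$. Then $\tilde Q-Q$ is neither positive throughout $\Esc$ nor negative throughout $\Esc$. If $\tilde Q=Q$ on $\Esc$, then $\tilde g(t)=g(t)$.}

\medskip\noindent{\bf Proof.} Since $D>0$, the pair $(M(0),B(M))$ is a function of the stopped path. Its distribution in arm 1 is that in arm 0 translated by $(g(0),B(g))$. By Lemma 1, this vector is common to both specifications. Hence, in each arm, $F=\{W+g\in\Esc\}$ is the same event of the stopped path under both specifications. Under the first, (\ref{key}) gives
$$P(F,D>t\mid A=0)=P\{F,D>Q(t;M)\mid A=1\}.$$
Because $t\le Q<\tau$, both sides depend only on the distribution of the stopped path. The identity therefore holds under the second specification too. Under that specification, (\ref{key}) shows that the left side also equals $P\{F,D>\tilde Q(t;M)\mid A=1\}$. By (C3), given $M$, the time $D$ falls between $Q$ and $\tilde Q$ with positive probability whenever they differ. This proves the first claim.

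By (\ref{key}), the distribution of $M(t)$ on $F\cap\{D>Q\}$ in arm 1 is that on $F\cap\{D>t\}$ in arm 0 translated by $g(t)$. If $\tilde Q=Q$, it is also the translate by $\tilde g(t)$. These measures are finite and nonzero, so $\tilde g(t)=g(t)$. \hfill$\square$

\bigskip
To compare two triples $(\gamma,\lambda,\ell)$ and $(\tilde\gamma,\tilde\lambda,\tilde\ell)$, put $\delta=\tilde\gamma-\gamma$ and $\omega=\log(\tilde\lambda/\lambda)$. For given $t$ and $m$, let $G(r)=e^{\gamma\{m(r)-m(t)\}}$, define $\tilde G$ likewise, and set
$$\Delta(t;m)=\int_0^t\tilde\ell\,\tilde G-\int_0^{Q(t;m)}\tilde\lambda\,\tilde G .$$
When $\tilde Q<\tau$, we have $\Delta=\int_Q^{\tilde Q}\tilde\lambda\tilde G$, which has the sign of $\tilde Q-Q$. Define also the measure
$$\mu_t(h)=\int_0^t\int_r^{q(r)}h(s)\,ds\,dr+\int_t^{q(t)}(s-t)h(s)\,ds,$$
whose total mass is $V(t)$.

In the next lemma, paths are admissible with $|B(m)|\le K$. Both triples satisfy $|\gamma|\le K$ and $\lambda(0)=1$, have $K$-Lipschitz $\log\lambda$, and satisfy $\lambda\le\ell\le K$ on a fixed initial interval. For small $t$, all matching times then lie in $[t,c_0t]$, where $c_0$ depends only on $K$. Let $w(t)$ be $t$ times the Lipschitz constant of $\omega$ on $[0,c_0t]$, and let $\epsilon(t)=|\delta|+w(t)$. Both functions are nondecreasing, and $w(t)\le2Kt$.

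\bigskip\noindent{\bf Lemma 3.} {\it For all sufficiently small $t_0$, the following hold for $t\le t_0$, uniformly over such paths and triples.
\begin{enumerate}
\item[(a)] The expansion (\ref{expand}) is valid.
\item[(b)] Fix $c>0$. Suppose that for every $t\in(0,t_0]$ there are probability measures $\Pi_{1t}$, $\Pi_{2t}$ on paths whose expectations satisfy $|\Pi_{jt}\Delta(t;\cdot)|\le d$ and $|\Pi_{1t}B-\Pi_{2t}B|\ge c$. Then
$$\Gamma(t):=\delta V(t)-\gamma\big[V(t)\,\omega\{q(t)\}-\mu_t(\omega)\big]=O\{d+tV(t)\epsilon(t)\}.$$
\end{enumerate}}

\noindent{\bf Proof.} Let $\nu(t)=\int_0^t(\ell-\lambda)$, which is nondecreasing and $O(t)$. Equation (\ref{match}) reads $\int_t^Q\lambda G=\int_0^tG\,d\nu$, and $\int_t^q\lambda=\nu(t)$. On $[0,c_0t]$, the functions $\lambda,\tilde\lambda,G,\tilde G$ are all $1+O(t)$. Hence $Q-t$ and $q-t$ are both $\nu(t)\{1+O(t)\}$, and
$$V(t)=\Big\{\int_0^t(t-r)\,d\nu(r)+\nu(t)^2/2\Big\}\{1+O(t)\}.\eqno(A.1)$$
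In particular, $V(t)=O(t^2)$, $\int_0^t\nu=O\{V(t)\}$, and $V(r)=O\{V(t)\}$ for $r\le t$. Admissibility gives, for $r\in[0,c_0t]$,
$$G(r)-1=\gamma\{B+O(t)\}(r-t),\qquad \tilde G(r)-G(r)=\delta\{B+O(t)\}(r-t).\eqno(A.2)$$
By (A.1) and (A.2),
$$\int_q^Q\lambda=\int_0^t(G-1)\,d\nu-\int_t^Q(G-1)\lambda=-\gamma\{B+O(t)\}V,$$
which proves (a).

For (b), let $\sigma=\tilde\nu-\nu$ and $\zeta=\tilde\lambda-\lambda$. Subtracting the equation for $Q$ from the definition of $\Delta$ gives
$$\Delta=\int_0^t\tilde G\,d\sigma+\Big\{\int_0^t(\tilde G-G)\,d\nu-\int_t^Q(\tilde G-G)\tilde\lambda\Big\}-\int_t^QG\zeta=:I_1+I_2-I_3 .$$
By (A.1) and (A.2), $I_2=-\delta\{B+O(t)\}V$.

On $[0,c_0t]$ we have $\omega=O(w)$ and $\zeta=\omega\{1+O(t)\}$. By (a), $Q-q=O(t^2)$, so $G\zeta=\omega(q)+O(tw)$ between $q$ and $Q$. Put $z(t)=\int_t^{q(t)}\zeta$, which does not depend on the path. Then
\begin{align*}
I_3&=z(t)+\int_t^q(G-1)\zeta+\int_q^QG\zeta\\
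&=z(t)+\gamma B\int_t^q(s-t)\omega(s)\,ds-\gamma BV\omega(q)+O(tVw).
\end{align*}
Since $z=O(\nu w)$, we have $\int_0^t|z|=O(Vw)$. Put $\chi=\sigma-z$. Integration by parts gives
\begin{align*}
I_1&=\sigma(t)-\int_0^t\sigma(r)\{\tilde\gamma B+O(t)\}\,dr\\
&=\sigma(t)-\gamma B\int_0^t\int_r^{q(r)}\omega(s)\,ds\,dr+O\Big(\int_0^t|\chi|+tV\epsilon\Big).
\end{align*}
Here replacing $\tilde\gamma$ by $\gamma$ costs $O(|\delta|Vw)=O(tV\epsilon)$. Adding the three terms,
$$\Delta(t;m)=\chi(t)-B(m)\Gamma(t)+O\Big(\int_0^t|\chi|+tV\epsilon\Big).\eqno(A.3)$$
Note that $\Gamma=O(V\epsilon)$. Averaging (A.3) over $\Pi_{1t}$ gives $\chi(t)=O(d+V\epsilon+\int_0^t|\chi|)$. By Gronwall's inequality, $\chi=O(d+V\epsilon)$, so the remainder in (A.3) is $O(d+tV\epsilon)$. Now subtract the averages of (A.3) over $\Pi_{1t}$ and $\Pi_{2t}$. The term $\chi(t)$ cancels, and (b) follows. \hfill$\square$

\medskip
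Since $\omega=O(t)$ on $[0,c_0t]$, the conclusion of (b) implies, when $V(t)>0$,
$$|\delta|=O\{t+d/V(t)\}.\eqno(A.4)$$

\bigskip\noindent{\bf Proof of Theorem 1}

\smallskip\noindent If $\kappa\equiv0$, then $D^{(0)}=D^{(1)}$. Otherwise, by (C1), $\kappa$ has a constant sign on some interval $(0,t_1]$. By (C3), $P(D^{(0)}>t)-P(D^{(1)}>t)$ has that sign on the same interval. Thus the survival curves determine whether $\kappa\equiv0$ and, if not, its initial sign.

\smallskip{\it Part (a).} Every compatible specification has $Q(t;m)=t$, so Lemma 2 and continuity identify $g$. Given any $\tilde\gamma$, let $\tilde\lambda_0=1$ and $\tilde\lambda_1=e^{-\tilde\gamma g}$, and set
$$\tilde U=\int_0^{D^{(0)}\wedge\tau}e^{\tilde\gamma W}+\Big(U-\int_0^\tau\lambda_0e^{\gamma W}\Big)_+ .$$
For each $W$, the map $U\mapsto\tilde U$ is an increasing homeomorphism of $(0,\infty)$, so (C3) holds. Also $(W,\tilde U)\perp A$, $\tilde\kappa\equiv0$, and the event times in both arms are unchanged. Dividing $\tilde U,\tilde\lambda_0,\tilde\lambda_1$ by $\tilde\lambda_1(0)$ restores the normalization.

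\smallskip{\it Part (b).} Take two compatible specifications, and label the arms so that $\kappa$ and $\tilde\kappa$ are initially negative. By (C2), there are disjoint compact intervals $\mathcal I_1,\mathcal I_2$ that each contain $B(W+g)$ with positive probability. Let $\Esc_j$ be the admissible paths with $B\in\mathcal I_j$. For each small $t$, Lemma 2 provides a path in $\Esc_j$ with $\Delta\le0$ and one with $\Delta\ge0$. A mixture $\Pi_{jt}$ of these two paths has $\Pi_{jt}\Delta=0$. Hence (A.4) holds with $d=0$. Since $V(t)>0$, letting $t\to0$ gives $\delta=0$.

\smallskip{\it Part (c).} By (b), $\tilde\gamma=\gamma$. Fix $t\in(0,\tau)$, write $x=\gamma B(m)$, and let $x\to\infty$. All limits below are uniform over admissible paths. We have $G(t+u/x)=\exp[u\{1+O(1/x)\}]$, which tends to $e^u$ and is eventually at most $e^{u/2}$ for $u<0$. By dominated convergence, for each fixed $v$,
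$$x\int_0^{t+v/x}\lambda G\to\lambda(t)e^v,\qquad x\int_0^t\ell G\to\ell(t).$$
Therefore
$$x\{Q(t;m)-t\}\to-\kappa(t).\eqno(A.5)$$
Suppose that $\tilde\kappa(t)\ne\kappa(t)$. After relabeling the specifications and the arms, we may assume $\kappa(t)<0$. For large $x_0$, the set $\Esc=\{m:\gamma B(m)>x_0\}$ satisfies the conditions of Lemma 2, while (A.5) gives $\tilde Q-Q$ a strict constant sign on it. This is a contradiction. Hence $\tilde\kappa=\kappa$, and $\tilde\ell/\ell=\tilde\lambda/\lambda=e^\omega$ on $[0,\tau]$.

Choose $0=s_0<\cdots<s_N=\tau$ so that $\kappa$ has no zero in any $(s_i,s_{i+1})$. We show by induction that $\lambda_0,\lambda_1,g$ are identified on $[0,s_i]$. For $i=0$, this follows from $\lambda_1(0)=1$ and the identification of $g(0)$ and $\kappa(0)$. For the inductive step, label the arms so that $\kappa<0$ on $(s_i,s_{i+1})$. Let $t$ be a point of this interval at which $\omega$ is differentiable, and put $h(r)=e^{\omega(r)-\omega(t)}-1$. By (\ref{match}),
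$$e^{-\omega(t)}\Delta=\int_0^th\ell G-\int_0^Qh\lambda G .$$
The function $xh(t+u/x)$ tends to $\dot\omega(t)u$ and is $O(|u|)$. By (A.5) and dominated convergence,
$$x^2e^{-\omega(t)}\Delta\to\dot\omega(t)\Big\{\ell(t)\int_{-\infty}^0ue^udu-\lambda(t)\int_{-\infty}^{-\kappa(t)}ue^udu\Big\}=\dot\omega(t)\ell(t)\kappa(t).$$
Lemma 2 forces $\dot\omega(t)=0$. Since $\omega$ is Lipschitz and vanishes on $[0,s_i]$, it vanishes on $[0,s_{i+1}]$. For any $t\in(s_i,s_{i+1})$ and large $x_0$, it follows that $\tilde Q=Q\in(t,s_{i+1})$ on $\Esc$. Lemma 2 then identifies $g(t)$, and hence $\lambda_0(t)=\ell(t)e^{\gamma g(t)}$. Continuity at $s_{i+1}$ completes the induction. \hfill$\square$

\bigskip\noindent{\bf Proof of Theorem 2}

\smallskip\noindent{\it Step 1: coverage.} At the true value, (\ref{key}) and (C5) give
$$\bZ_i(t)=I(D_i^{(0)}>t)\big(I(X_i=1),\ldots,I(X_i=J),W_i(t)\big)^{\sf T}.$$
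Given these processes, the $A_i$ are independent Bernoulli$(\pi)$ variables. So $c_n(\vartheta)$ is the conditional $1-\alpha$ quantile of $S_n(\vartheta)$, which proves (a).

\smallskip{\it Step 2: reduction to a deterministic problem.} From now on, constants may depend on the true distribution but not on the candidate, and probabilities of suprema are outer probabilities. For $\bZ$ computed at $\tilde\vartheta$, let
$$d=d(\tilde\vartheta)=\sup_{t\le\tau_0}\|E\{\bZ(t)\mid A=1\}-E\{\bZ(t)\mid A=0\}\| .$$
We show that $d=O_p(n^{-1/2})$ uniformly on $\Csc_n\cup\{\widehat\vartheta\}$. Numbered results in this step are from van der Vaart \& Wellner (1996).

Put $\tilde L(t)=\int_0^t\tilde\ell$. The paths are uniformly bounded and Lipschitz. Integration by parts in (\ref{match}) therefore shows that $\tilde Q(t;m)$ is Lipschitz in $(t,\tilde\gamma,\tilde\Lambda_1,\tilde L)$ for the supremum norm, uniformly in $m$. The functions $\tilde\Lambda_1$ and $\tilde L$ have bounded, uniformly Lipschitz derivatives, so their $u$-entropy is $O(u^{-1/2})$ (Theorem 2.7.1). Since $f\le K$, a ball of radius $u$ gives a bracket for $R(t)$ of $L_2$ size $O(u^{1/2})$. The bracketing entropy of these indicators at size $u$ is thus $O(u^{-1})$. Its square root is integrable at zero, so the class is Donsker (Theorem 2.5.6). The remaining factors in $(A-\pi)\bZ(t)$ are bounded and Lipschitz in the two real parameters $t$ and $\tilde g(t)$. Products of bounded Donsker classes are Donsker (Example 2.10.8). Since $\bar A-\pi=O_p(n^{-1/2})$, we obtain
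$$\sup_{\tilde\vartheta}|S_n(\tilde\vartheta)-\pi(1-\pi)d(\tilde\vartheta)|=O_p(n^{-1/2}).$$
As $d(\vartheta)=0$, this proves the claim for $\widehat\vartheta$.

For $\Csc_n$, it remains to bound $c_n$. At any candidate, each coordinate $Z_i(t)$ of $\bZ_i(t)$ has uniformly bounded size and total variation in $t$. Hence $n^{-1}\sum_i\{Z_i(t)-Z_i(s)\}^2$ is at most the increment over $[s,t]$ of a bounded nondecreasing function. The corresponding semimetric has covering numbers $O(u^{-2})$. For redrawn assignments $A_i^*$, the process $n^{-1/2}\sum_i(A_i^*-\pi)Z_i(t)$ is sub-Gaussian for this semimetric. Its expected supremum is therefore $O(1)$, by the entropy integral bound (Corollary 2.2.8). Replacing $\pi$ by the mean of the $A_i^*$ adds $O(1)$. Markov's inequality gives $c_n=O(n^{-1/2})$ uniformly, as required.

\smallskip{\it Step 3: part (b).} By (\ref{key}), the $j$th coordinate in the definition of $d$ equals $-E\{I(X=j)\int_Q^{\tilde Q}f\}$, where the matching times are evaluated at $W+g$. Write $\int_Q^{\tilde Q}f=h\Delta$, with $h=f(0)$ when $\Delta=0$. Then $h$ is bounded above and away from zero. This is immediate if $\tilde Q<\tau$. If $\tilde Q=\tau$, then (C5) shows that both $\int_Q^\tau f$ and $\Delta$ are bounded above and away from zero.

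Let $\Pi_{jt}$ be the distribution of $W+g$ given $X=j$, reweighted in proportion to $h$. Then
$$\Pi_{jt}\Delta=O(d),\qquad t\le\tau_0,\quad j=1,2.\eqno(A.6)$$
As $t\to0$, we have $h\to f(0)$ almost surely, uniformly over candidates. By bounded convergence, $\Pi_{jt}B\to\bar B_j+B(g)$ uniformly over candidates. Thus Lemma 3(b) applies on a fixed initial interval. By (C6), $\nu(t)$ is asymptotic to a positive multiple of $t^{k+1}$, and so $V(t)\asymp t^{k+2}$. Taking $t$ of order $d^{1/(k+3)}$ in (A.4) gives $\delta=O(d^{1/(k+3)})$. This proves (b).

\smallskip{\it Step 4: $\Theta_p$ with $\gamma\ne0$.} Write $\omega(s)=\sum_{j=1}^p\omega_js^j$ and $N(t)=|\delta|+\sum_j|\omega_j|t^j$, so that $\epsilon(t)=O\{N(t)\}$. Put $\rho=\ell(0)$. As $t\to0$, $q(t)/t\to\rho$ and
$$\frac{\mu_t(s^j)}{V(t)t^j}\to\rho^j\,\frac{k+2}{j+k+2}.$$
Indeed, if $k=0$, then $\rho>1$ and direct integration gives $\mu_t(s^j)\sim\rho^{j+1}(\rho-1)t^{j+2}/(j+2)$ for $j\ge0$. If $k>0$, then $\rho=1$ and $q(t)-t\sim c't^{k+1}$ for some $c'>0$. The second term of $\mu_t$ is then negligible, and $\mu_t(s^j)\sim c't^{j+k+2}/(j+k+2)$.

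Dividing the bound in Lemma 3(b) by $V(t)$ now gives
$$\Big|\delta-\gamma\sum_{j=1}^p\frac{j\rho^j}{j+k+2}\,\omega_jt^j\Big|\le O\{d/V(t)\}+o(1)N(t),$$
where $o(1)$ tends to zero with $t$, uniformly over candidates. Substitute $t=ut_0$. Since $\gamma\ne0$ and all norms on polynomials in $u$ of degree at most $p$ are equivalent, the supremum of the left side over $u\in[1/2,1]$ is at least $c^*N(t_0)$. The constant $c^*>0$ does not depend on $t_0$. Fix $t_0$ so small that the $o(1)$ factor is below $c^*/2$ on $(0,t_0]$. Then $N(t_0)=O(d)$, so $|\delta|+\sup|\tilde\lambda-\lambda|=O(d)$.

For every $t\le\tau_0$, the definition of $\Delta$ and integration by parts now give
$$\Delta=\int_0^t\tilde G\,d(\tilde L-L)+O(d)=\tilde L(t)-L(t)+O\Big(d+\int_0^t|\tilde L-L|\Big).$$
By (A.6) and Gronwall's inequality, $\sup|\tilde L-L|=O(d)$. Hence $\Delta=O(d)$ for every path, and
$$\sup_{t\le\tau_0}|\tilde Q(t;W+g)-Q(t;W+g)|=O(d)\quad\text{almost surely}.\eqno(A.7)$$

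\smallskip{\it Step 5: $\gamma=0$.} Here $Q=q$ is nonrandom. The construction in Step 3, with $\tilde Q-q$ in place of $\Delta$, gives measures with $\Pi_{jt}(\tilde Q-q)=O(d)$ and the same limits for $\Pi_{jt}B$. Lemma 3(a), applied to the candidate, gives $\tilde Q=\tilde q-\tilde\gamma\{B+O(t)\}\tilde V$. Subtracting the two averages shows that $\tilde\gamma\tilde V=O(d)$ on a fixed interval $[0,t_0]$. Either average then gives $\tilde q-q=O(d)$ there. By the definition of $V$, it follows that $\tilde V(t_0)=V(t_0)+O(d)$. Since $V(t_0)>0$ and $|\tilde\gamma|\le K$, we conclude that $\tilde\gamma=O(d)$. Therefore $\tilde Q=\tilde q+O(d)$ on all of $[0,\tau_0]$, and averaging over $\Pi_{1t}$ again yields (A.7).

\smallskip{\it Step 6: the remaining functions.} In either case, (A.7) and $f\le K$ show that the last coordinate in the definition of $d$ equals
$$\{g(t)-\tilde g(t)\}P(D^{(1)}>Q)+O(d).$$
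By (C5) and (C6), $P(D^{(1)}>Q)\ge K^{-2}$. Hence $\sup|\tilde g-g|=O(d)$. In the case of Step 4, we already have $\tilde\Lambda_1-\Lambda_1=O(d)$, and
$$\tilde\Lambda_0(t)-\Lambda_0(t)=\int_0^t(e^{\tilde\gamma\tilde g}-e^{\gamma g})\,d\tilde L+\int_0^te^{\gamma g}\,d(\tilde L-L)=O(d)$$
by integration by parts. Together with Step 2, this proves (c). \hfill$\square$

\bigskip\noindent{\bf Proof of Theorem 3}

\smallskip\noindent Define $Q$ by $\int_0^Q\lambda_1e^{\psi_1(m)}=\int_0^t\lambda_0e^{\psi_0(m-g)}$. Then (\ref{key}) and the proofs of Lemmas 1 and 2 are unchanged. In particular, $g(0)$ and $\beta=B(g)$ are identified. Since $\mathcal Y$ is an interval, we may label the arms so that $\rho>1$ on it.

Consider admissible paths with $m(0)=y+g(0)$ and $B(m)=b+\beta$. Put $l_a=\dot\lambda_a(0)/\lambda_a(0)$, $u=\dot\psi_0(y)$ and $v=\dot\psi_1\{y+g(0)\}$. Expanding both integrals to second order gives
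$$Q(t;m)=\rho t+\frac{\rho}{2}\big\{l_0+ub-\rho l_1-\rho v(b+\beta)\big\}t^2+o(t^2),$$
uniformly over such paths with $(y,b)$ in a compact set. The same expansion holds for any other compatible specification, and all its coefficients are continuous in $(y,b)$.

Suppose that $\tilde\rho\ne\rho$ at some point of $\mathcal Y\times\mathcal B$. Then, for small $t$, $\tilde Q-Q$ has a strict constant sign on a neighborhood of that point, while $Q\ge t$ there. This contradicts Lemma 2, so $\rho$ is identified on $\mathcal Y$. The same argument now identifies the coefficient of $t^2$ on $\mathcal Y\times\mathcal B$. Its derivative in $b$ gives $u-\rho v$. The definition of $\rho$ gives $u-v=\dot\rho/\rho$. Since $\rho\ne1$, these two equations determine $u$ and $v$ for every $y\in\mathcal Y$. \hfill$\square$

\end{document}
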